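# Sharp thresholds for violations of the sufficient descent test in the BFGS method for nonconvex unconstrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive projection BFGS method of Yuan, Zhao, Liu and Chen (Numer. Algorithms, 2023) intervenes at every step that violates a sufficient descent test. We ask how many violations the ordinary BFGS method can tolerate with no intervention. For functions with a Lipschitz gradient and a bounded level set, we prove that a run whose gradients stay away from zero has, among its first $k$ steps, a number of violations at least of order ① $\log\log k$ under the weak Wolfe–Powell conditions; ② $\log k$ under the strong conditions, and also under the weak conditions in two variables; ③ $k$ under the strong conditions in two variables. Each order is sharp. For every dimension $n\ge2$, either line search and all parameter values, we construct a function of this class, initial data and admissible step sizes that attain the corresponding bound. Thus the unmodified method converges globally even with infinitely many violations if they are rare enough, but it can fail when their proportion tends to zero.

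**Keywords** BFGS method · Nonconvex functions · Sufficient descent test · Wolfe conditions · Global convergence

## 1 Introduction

We study the problem

$$\min\{\varphi(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $\varphi$ is continuously differentiable with gradient $g$. We write $g_j=g(x_j)$ and use the Euclidean norm. The BFGS method sets $x_{j+1}=x_j+\alpha_jd_j$ with $B_jd_j=-g_j$, and

$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{s_j^Ty_j},\qquad s_j=x_{j+1}-x_j,\quad y_j=g_{j+1}-g_j.\tag{1.2}$$

For $0<\zeta_1<\zeta_2<1$, the weak Wolfe–Powell (WWP) conditions are

$$\varphi(x_{j+1})-\varphi(x_j)\le\zeta_1g_j^Ts_j,\qquad g_{j+1}^Ts_j\ge\zeta_2g_j^Ts_j.\tag{1.3}$$

The strong (SWP) conditions also require $|g_{j+1}^Ts_j|\le\zeta_2|g_j^Ts_j|$.

Powell [11] proved global convergence for convex functions. His argument, like that of Byrd and Nocedal [1], rests on a bound for $\|y_j\|^2/s_j^Ty_j$. Without convexity the method can fail, as shown by Powell [12], Dai [2, 3] and Mascarenhas [8, 9], and recently by Diao [4] for arbitrary Wolfe constants. A common remedy is to test each step and to modify the iteration when the test is violated. Li and Fukushima [7] then skip the update, while Yuan, Zhao, Liu and Chen [15] replace the step by a projection.

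For the test of [15], these results cover two extremes. Powell's argument applies to runs with finitely many violations. In the examples of [2, 3, 4, 8], the steps stay long while the decreases tend to zero, so all but finitely many steps violate the test. We know of no earlier result that locates the boundary between these cases. This paper determines its order for functions with a Lipschitz gradient and a bounded level set.

Section 2 states the question and the results. Section 3 proves the convergence theorem. Section 4 develops tools for constructing BFGS runs, and Section 5 applies them to prove sharpness.

## 2 Motivation and algorithm

Given $\rho>0$ and $\alpha\in\mathbb R$, the sufficient descent set of [15] is

$$SD=\{j\ge0\mid -g_j^Ts_j\ge\rho\|s_j\|^2\|g_j\|^\alpha\}.\tag{2.1}$$

The convergence theorem of [15] assumes that $SD$ is infinite, and the experiments there report that on average 4% to 18% of the iterations fall outside $SD$. It is natural to ask whether the projection can be dropped when this share is small enough. We therefore keep the test and only count its violations.

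**Algorithm 1** (ordinary BFGS method with a counter)

- **step 1**: Choose $x_0$ and a symmetric positive definite $B_0$. Put $j=0$ and $N(0)=0$.
- **step 2**: Stop if $g_j=0$. Otherwise solve $B_jd_j=-g_j$.
- **step 3**: Take any $\alpha_j>0$ allowed by the chosen conditions (WWP or SWP), and put $x_{j+1}=x_j+\alpha_jd_j$.
- **step 4**: Put $N(j+1)=N(j)$ if $j\in SD$, and $N(j+1)=N(j)+1$ otherwise.
- **step 5**: Update $B_j$ by (1.2), increase $j$ by one, and go to step 2.

A run *fails* if it is infinite and $\inf_j\|g_j\|>0$.

**Assumption 1** The level set $S_0=\{x\mid\varphi(x)\le\varphi(x_0)\}$ is bounded, and $g$ is Lipschitz on $S_0$ with constant $L$.

Define the threshold $\tau(k)$ by the following table.

| | WWP | SWP |
|---|---|---|
| $n=2$ | $\log k$ | $k$ |
| $n\ge3$ | $\log\log k$ | $\log k$ |

**Theorem 1** *Let $n\ge2$ and let Assumption 1 hold. If an infinite run of Algorithm 1 satisfies $\liminf_{k\to\infty}N(k)/\tau(k)=0$, then $\liminf_{j\to\infty}\|g_j\|=0$.*

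**Theorem 2** *Let $n\ge2$, $0<\zeta_1<\zeta_2<1$, $\rho>0$ and $\alpha\in\mathbb R$, and choose WWP or SWP. There are a coercive function $\varphi$ with globally Lipschitz gradient, initial data $x_0,B_0$, and admissible step sizes for which the run is infinite, $\|g_j\|\ge1$ for all $j$, and $N(k)=O(\tau(k))$.*

**Remark 1** Under SWP, the ratio $s_j^Ty_j/(-g_j^Ts_j)$ lies in $[1-\zeta_2,1+\zeta_2]$. Up to the value of $\rho$, (2.1) is then the cautious test $s_j^Ty_j\ge\rho\|s_j\|^2\|g_j\|^\alpha$ of [7]. Hence the SWP cases of both theorems also hold for that test.

## 3 Global convergence of Algorithm 1

Put $H_j=B_j^{-1}$ and

$$\delta_j=-g_j^Ts_j,\quad \sigma_j=s_j^Ty_j=(1-r_j)\delta_j,\quad q_j=g_j^TH_jg_j,\quad u_j=\frac{s_j}{\delta_j}=\frac{d_j}{q_j},\quad U_j=\|u_j\|.$$

Here $r_j=g_{j+1}^Ts_j/g_j^Ts_j$, so WWP gives $r_j\le\zeta_2$ and SWP gives $|r_j|\le\zeta_2$. Note that $g_j^Tu_j=-1$. By the Cauchy–Schwarz inequality, the matrices

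$$A_j=B_j-g_jg_j^T/q_j,\qquad K_j=H_j-q_ju_ju_j^T$$

are positive semidefinite, with kernels spanned by $u_j$ and $g_j$ respectively. Formula (1.2) reads $B_{j+1}=A_j+y_jy_j^T/\sigma_j$.

Throughout this section, Assumption 1 holds, $n\ge2$, and the run fails. The letters $c,C$ denote positive constants that may depend on the run but not on the iteration index.

**Remark 2** The iterates lie in $S_0$, so $0<G_a\le\|g_j\|\le G_b$ and $\|s_j\|\le C$. By (1.3), $\Delta:=\sum_j\delta_j<\infty$. From $(1-\zeta_2)\delta_j\le\sigma_j\le L\|s_j\|^2$ we obtain

$$\delta_jU_j^2\ge c,\qquad \sigma_jU_j^2\ge c,\qquad U_j\to\infty.\tag{3.1}$$

We also have

$$\frac{\|y_j\|^2}{\sigma_j}\le C\|s_j\|U_j,\qquad \sigma_jU_j^2=(1-r_j)\|s_j\|U_j\le L\|s_j\|^2U_j^2,\tag{3.2}$$

$$\|s_j\|U_j=\|s_j\|^2/\delta_j\le C\qquad(j\in SD).\tag{3.3}$$

The first lemma limits the effect of a single violation. Tracking a quasi-Newton matrix and its inverse together goes back to Powell's analysis of DFP [10], which has the same iterates as BFGS under exact searches [5]. Inequality (3.4) is a DFP-type bound that needs no exactness. Xie [14] uses $A_j$, with different inequalities for $H_j$, on nonsmooth convex problems.

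**Lemma 1** *For every $j$,*

$$K_{j+1}\preceq K_j+\sigma_ju_ju_j^T,\tag{3.4}$$

$$\|g_j\|^2U_j^2\le\|B_j\|\,\|K_j\|.\tag{3.5}$$

*Proof* The inverse of (1.2) is $H_{j+1}=V^TH_jV+s_js_j^T/\sigma_j$, where $V=I-y_js_j^T/\sigma_j$. Given a vector $a$, put $t=u_j^Ta$ and $a'=a+tg_{j+1}$. Then

$$s_j^Ta'=t\delta_j+t(\sigma_j-\delta_j)=t\sigma_j.$$

Hence $Va'=a+tg_j$, and this vector is orthogonal to $u_j$. Since $K_{j+1}g_{j+1}=0$ and $K_jg_j=0$,

$$a^TK_{j+1}a\le a'^TH_{j+1}a'=(a+tg_j)^TK_j(a+tg_j)+\sigma_jt^2=a^TK_ja+\sigma_j(u_j^Ta)^2.$$

This is (3.4).

Next take a unit vector $a\perp u_j$ in a plane containing $u_j$ and $g_j$. Its component orthogonal to $g_j$ has length $1/(\|g_j\|U_j)$. Therefore

$$\|B_j\|^{-1}\le a^TH_ja=a^TK_ja\le\|K_j\|/(\|g_j\|U_j)^2.\qquad\square$$

The next lemma is Powell's trace and determinant argument [11].

**Lemma 2** *Let $T_k=\operatorname{tr}B_0+\sum_{j<k}\|y_j\|^2/\sigma_j$. Then $\|B_k\|\le T_k$ and $T_k\ge c(k+1)^2$.*

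*Proof* Taking traces and determinants in (1.2) gives

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{q_j}=T_k,\qquad \frac{\det B_{j+1}}{\det B_j}=\frac{1-r_j}{\alpha_j}\ge\frac{1-\zeta_2}{\alpha_j}.$$

Thus $\|B_k\|\le T_k$ and $\det B_k\le T_k^n$. Since $\alpha_j=\delta_j/q_j$, the arithmetic–geometric mean inequality yields, for $k\ge1$,

$$G_a^2(1-\zeta_2)\Big(\frac{\det B_0}{T_k^n}\Big)^{1/k}\le\Big(\prod_{j<k}\delta_j\cdot\prod_{j<k}\frac{\|g_j\|^2}{q_j}\Big)^{1/k}\le\frac{\Delta T_k}{k^2}.$$

Whenever $T_k\le k^2$, the left side is at least a positive constant. The claim follows. □

**Lemma 3** *Let $n=2$ and let $J$ be the counterclockwise quarter turn. Put $E_j=(Jg_j)^TB_jJg_j$, $Y_j=\|B_jJg_j\|$ and $\chi_j=y_j^TJg_j$. Then*

$$\operatorname{tr}A_j=E_jU_j^2,\qquad \operatorname{tr}K_j=\|g_j\|^2/E_j,\qquad Y_j=E_jU_j,\tag{3.6}$$

$$E_{j+1}=r_j^2E_j+\chi_j^2/\sigma_j,\qquad Y_{j+1}\le|r_j|Y_j+G_b\|y_j\|^2/\sigma_j.\tag{3.7}$$

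*Proof* The matrix $A_j$ is a multiple of $(Ju_j)(Ju_j)^T$. Evaluating it at $Jg_j$ shows that the factor is $E_j$, and so $B_jJg_j=-E_jJu_j$. Similarly $K_j$ is a positive multiple of $(Jg_j)(Jg_j)^T$, and the identity $K_jB_jK_j=K_j$ shows that the factor is $1/E_j$. This proves (3.6).

Since $u_j^Tg_{j+1}=-r_j$ and $y_j^TJg_{j+1}=\chi_j$, we have

$$B_{j+1}Jg_{j+1}=-r_jE_jJu_j+\chi_jy_j/\sigma_j.$$

Taking the inner product with $Jg_{j+1}$, and taking norms, gives (3.7). □

*Proof of Theorem 1* We show that a failing run has $N(k)\ge c\tau(k)$ for all large $k$. Put $X_j=T_j+\operatorname{tr}K_j$. By Lemmas 1 and 2,

$$X_j\ge c(j+1)^2,\qquad U_j\le CX_j,\qquad X_{j+1}\le X_j+\|y_j\|^2/\sigma_j+\sigma_jU_j^2.\tag{3.8}$$

**The first part (WWP, any $n$).**

**Case (a)**: $j\in SD$. By (3.2), (3.3) and (3.8),

$$X_{j+1}\le X_j+C\le X_j\big(1+C(j+1)^{-2}\big).\tag{3.9}$$

**Case (b)**: $j\notin SD$. By (3.2) and (3.8), $X_{j+1}\le C_1X_j^2$ for a constant $C_1$.

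Enlarge $C_1$ so that $Z_j:=\log(C_1X_j)>0$ for all $j$. In Case (a), $Z_j$ increases by at most $C(j+1)^{-2}$, which is summable. In Case (b), it at most doubles. Hence $Z_k\le C2^{N(k)}$. Since $Z_k\ge2\log k-C$, we obtain

$$N(k)\ge\log_2\log k-C.$$

**The second part (SWP with any $n$, or WWP with $n=2$).** If $r_j\ge-1$, then (3.2) and (3.8) give $X_{j+1}\le CX_j$. If $r_j<-1$ and $n=2$, then $E_{j+1}\ge E_j$ by (3.7), so $\operatorname{tr}K_{j+1}\le(G_b/G_a)^2\operatorname{tr}K_j$. As $T_{j+1}\le T_j+CU_j$, we again have $X_{j+1}\le CX_j$.

Using this bound outside $SD$ and (3.9) inside $SD$, we find $ck^2\le X_k\le C^{N(k)+1}$. Thus $N(k)\ge c\log k$ for large $k$.

**The third part (SWP, $n=2$).** Put $P_j=\operatorname{tr}A_j+\operatorname{tr}K_j$. By (3.6), $P_j\ge2\|g_j\|U_j\ge2$. Since $\operatorname{tr}A_{j+1}\le\operatorname{tr}A_j+\|y_j\|^2/\sigma_j$, inequalities (3.2) and (3.4) give

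$$P_{j+1}\le CP_j\qquad\text{for all }j.\tag{3.10}$$

The components of $g_j$ and $g_{j+1}$ along $s_j$ are at most $1/U_j$ in absolute value. So $|\chi_j|=|g_{j+1}^TJg_j|\le2G_b/U_j$. By (3.1) and (3.7), $E_{j+1}\le\zeta_2^2E_j+C$, and hence $E_j\le C$.

Now let $j\in SD$ be large. By (3.3), the component of $y_j$ along $s_j$ is $\sigma_j/\|s_j\|\ge c\|s_j\|$. As $U_j\to\infty$,

$$|\chi_j|\ge c\|s_j\|\big(G_a^2-U_j^{-2}\big)^{1/2}-L\|s_j\|/U_j\ge c\|s_j\|.$$

Thus $E_{j+1}\ge\chi_j^2/\sigma_j\ge c$, and (3.6) gives

$$Y_{j+1}\ge cU_{j+1},\qquad cY_{j+1}^2\le P_{j+1}\le CY_{j+1}^2.\tag{3.11}$$

Put $\zeta=(1+\zeta_2)/2$. If $j-1,j\in SD$ and $j$ is large, then $Y_j$ is large by (3.11), so $Y_{j+1}\le\zeta_2Y_j+C\le\zeta Y_j$. Together with (3.10) and (3.11), this shows that every block $j,\dots,j+l-1$ of indices in $SD$ beyond some $j_0$ satisfies

$$P_{j+l}\le C\zeta^{2l}P_j.$$

The indices of $SD$ in $[j_0,k)$ form at most $N(k)+1$ blocks. Therefore

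$$2\le P_k\le C^{2N(k)+1}\zeta^{2(k-j_0-N(k))}P_{j_0},$$

which forces $N(k)\ge ck$ for large $k$. □

## 4 Construction of BFGS runs

We first prescribe steps and gradients, and then interpolate a function. Mascarenhas [9] used Whitney extension for this purpose. The new difficulty is to insert very long sequences of steps in $SD$ without repairing the matrix.

### 4.1 States and interpolation

A *state* is a pair $(A,g)$, where $A$ is positive semidefinite and has a one-dimensional kernel that is not orthogonal to $g$. A *step* from it consists of $s\in\ker A$ and $g_+\ne0$ such that $\delta=-g^Ts>0$ and $\sigma=s^Ty>0$, where $y=g_+-g$. Put $r=1-\sigma/\delta$ and

$$M=A+yy^T/\sigma,\qquad Q=g_+^TM^{-1}g_+,\qquad A_+=M-g_+g_+^T/Q.\tag{4.1}$$

Then $M$ is positive definite, and $(A_+,g_+)$ is a state whose kernel is spanned by $M^{-1}g_+$. The following *exchange rule* is immediate: if $M=\sum_{i=1}^na_ia_i^T$ and $g_+=\mu a_1$, then $Q=\mu^2$ and $A_+=\sum_{i\ge2}a_ia_i^T$.

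A *chain* is a sequence of consecutive steps. Given a chain and $x_0$, define $x_{j+1}=x_j+s_j$, $\varphi_0=0$ and $\varphi_{j+1}=\varphi_j-\delta_j$.

**Lemma 4** *Suppose that an infinite chain has bounded iterates, that $r_j\le\zeta_2$ (respectively $|r_j|\le\zeta_2$), and that for all $i,l$*

$$\|g_l-g_i\|\le C\|x_l-x_i\|,\qquad|\varphi_l-\varphi_i-g_i^T(x_l-x_i)|\le C\|x_l-x_i\|^2.\tag{4.2}$$

*Then it is a WWP (respectively SWP) run of Algorithm 1 on a coercive function with globally Lipschitz gradient. Moreover, (4.2) holds for a pair $i<l$, in both orders, if*

$$\|y_j\|\le C\|s_j\|\quad(i\le j<l),\qquad\sum_{i\le j<l}\|s_j\|\le C\|x_l-x_i\|.\tag{4.3}$$

*Proof* The $C^{1,1}$ Whitney theorem [6, 13] states that values and gradients satisfying (4.2) on any subset of $\mathbb R^n$ are attained by a function $F$ with globally Lipschitz gradient. Take a smooth compactly supported $\beta$ that equals 1 on an open ball containing the iterates, and put $\varphi=\beta F+(1-\beta)\|x\|^2$.

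With $B_0=A_0+g_0g_0^T$, induction shows that $s_j$ is a positive multiple of $d_j$ and that $B_{j+1}$ is the matrix $M$ in (4.1). The decrease at step $j$ is $\delta_j\ge\zeta_1\delta_j$, so the line search conditions hold.

For the last assertion, let $S$ be the sum in (4.3). Any two of $g_i,\dots,g_l$ differ by at most $CS$. For $m\in\{i,l\}$, it follows that

$$|\varphi_l-\varphi_i-g_m^T(x_l-x_i)|=\Big|\sum_{i\le j<l}(g_j-g_m)^Ts_j\Big|\le CS^2.\qquad\square$$

### 4.2 Adding one dimension

Write $x=(\xi,z)\in\mathbb R^{n-1}\times\mathbb R$, and call $\xi$ the horizontal part. Let $(W,v)$ be a state in $\mathbb R^{n-1}$, called the *base*. For $\Lambda,G>0$ and $p\in\mathbb R^{n-1}$, let $[W,v,\Lambda,G,p]$ be the state given by

$$x^TAx=\xi^TW\xi+\Lambda(z-p^T\xi)^2,\qquad g^Tx=v^T\xi+G(z-p^T\xi).$$

Its kernel consists of the vectors $(h,p^Th)$ with $h\in\ker W$.

**Lemma 5** (lifting) *Take a base chain $(W_i,v_i)$ starting at $(W,v)$, with steps $h_i$ and differences $\eta_i=v_{i+1}-v_i$. Let $Q_{i+1}$ be the number in (4.1) for step $i$. Put $\omega_0=1$, $p_0=p$ and*

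$$\omega_{i+1}=\omega_i+\frac{G^2}{\Lambda Q_{i+1}},\qquad p_{i+1}=p_i+\frac{\omega_{i+1}-\omega_i}{G}\,v_{i+1}.\tag{4.4}$$

*Then the states $[W_i,\omega_iv_i,\Lambda/\omega_i,G,p_i]$ form a chain with $s_i=\omega_i(h_i,p_i^Th_i)$ and $y_i=\omega_i(\eta_i,0)$. The numbers $\delta_i,\sigma_i$ are multiplied by $\omega_i^2$, and $r_i$ is unchanged.*

*Proof* The horizontal gradient is $\omega_iv_i-Gp_i$, and by (4.4) its increment is $\omega_i\eta_i$. The claims about $\delta_i,\sigma_i,r_i$ follow.

To check the matrix, abbreviate $\omega=\omega_i$, $\omega'=\omega_{i+1}$, $Q=Q_{i+1}$, $Z=z-p_i^T\xi$ and $V=v_{i+1}^T\xi$. The lifted $M$ is the base form $\xi^TM\xi$ plus $(\Lambda/\omega)Z^2$. The new gradient is the linear form $\omega V+GZ$. So the lifted $Q$ equals $\omega^2Q+G^2\omega/\Lambda=\omega\omega'Q$. It remains to verify that

$$\frac\Lambda\omega Z^2-\frac{(\omega V+GZ)^2}{\omega\omega'Q}=-\frac{V^2}Q+\frac\Lambda{\omega'}\Big(Z-\frac{\omega'-\omega}GV\Big)^2.$$

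This follows by comparing the coefficients of $Z^2$, $ZV$ and $V^2$, using $\omega'-\omega=G^2/(\Lambda Q)$. □

**Lemma 6** (vertical step) *Let $h\in\ker W$, $\delta=-v^Th>0$ and $0<G'\ne G$. From $[W,v,\Lambda,G,p]$, the step $s=(h,p^Th)$ with $g_+=G'(-p,1)$ has $r=0$ and leads to*

$$\Big[W,\ \frac{G'v}{G'-G},\ \frac{(G'-G)^2}{\delta},\ G',\ p+\frac v{G'-G}\Big].$$

*Proof* Clearly $g_+^Ts=0$. By the exchange rule, the term $\Lambda(z-p^T\xi)^2$ is replaced by $(y^Tx)^2/\delta$. With $p'=p+v/(G'-G)$, we have

$$y^Tx=(G'-G)(z-p'^T\xi),\qquad g_+^Tx=G'(z-p'^T\xi)+\frac{G'v^T\xi}{G'-G}.\qquad\square$$

### 4.3 Long sequences of steps in $SD$

From now on $n\in\{2,3\}$. A state is *aligned* if $v=-\nu e$, where $\nu>0$ and $e$ is a unit vector spanning $\ker W$. We write $\kappa=\operatorname{tr}W$, so $\kappa=0$ when $n=2$. Fix

$$\theta=\min\{1,\ \rho^{-1}6^{-|\alpha|-1}\},\qquad\lambda_*=(\sqrt5-1)/2,\qquad\kappa_*=\lambda_*/\theta.$$

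The symbol $\asymp$ means that a ratio lies between two positive constants. All implied constants are independent of the small parameter $\varepsilon$.

Our states will satisfy $\|v\|\le1$, $\|p\|\le1$ and $1\le G\le3$, so that $1\le\|g\|\le6$. Consequently, a base step with

$$\delta\ge\|h\|^2/(3\theta)\tag{4.5}$$

lifts to a step with $\delta\ge\|s\|^2/(6\theta)\ge\rho\|s\|^2\|g\|^\alpha$, which belongs to $SD$.

**Lemma 7** (waiting phase) *Consider an aligned state with*

$$\nu\asymp\varepsilon^{32},\qquad\Lambda\asymp\varepsilon^{-32},\qquad\kappa=O(\varepsilon^{-27}),\qquad1\le G\le3,\qquad\|p\|\le\tfrac12.$$

*For small $\varepsilon$, there is a chain from it of at least $\varepsilon^{-1/2}$ steps, at most four of them outside $SD$, with the following properties.*

1. *Every step has $r=0$ if $n=3$, and $r<0$ if $n=2$. Every pair of its points satisfies (4.3).*
2. *Along the chain, $G$ is constant, $v=O(\varepsilon)$, and $p$ moves by $O(\varepsilon)$. The total length is $O(\varepsilon^{1/2})$.*
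3. *The last state is aligned, with the same $e$ and with $\nu\asymp\varepsilon$.*
4. *If $n=3$, the last state has $\Lambda\asymp\varepsilon^{-31}$ and $\kappa=\kappa_*$, and the horizontal part $h$ of each step satisfies $(e-2Je)^Th\ge\|h\|/\sqrt2$.*

*Proof* **Case (a)**: $n=3$. In the basis $e,Je$, the base is $W=\operatorname{diag}(0,\kappa)$, $v=(-\nu,0)$. Given $b\ge\nu$ and $t\ge\theta b$, define $\lambda\in[\lambda_*,1)$ by $\lambda^2\nu=(1-\lambda)b$. Consider the following four-step *loop*, which ends at $v_4=(-b,0)$.

| $i$ | $v_i$ | $h_i$ | $\eta_i$ | $\delta_i$ | $Q_{i+1}$ |
|---|---|---|---|---|---|
| 0 | $(-\nu,0)$ | $t(1,0)$ | $(\nu,b)$ | $t\nu$ | $b^2/\kappa$ |
| 1 | $(0,b)$ | $t(1,-\nu/b)$ | $(\lambda\nu,-(1-\lambda)b)$ | $t\nu$ | $\lambda^2t\nu$ |
| 2 | $\lambda(\nu,b)$ | $-\theta b(\lambda,1)$ | $(-b/\lambda,0)$ | $\theta b^2$ | $\lambda^2t\nu/(1-\lambda)^2$ |
| 3 | $(-b,\lambda b)$ | $-\theta b(0,1)$ | $(0,-\lambda b)$ | $\lambda\theta b^2$ | $\lambda^2\theta b^2$ |

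Direct substitution gives $v_{i+1}^Th_i=0$ for $i\le3$, $\eta_i^Th_{i+1}=0$ for $i\le2$, and

$$v_2=\lambda\eta_0,\qquad v_3=-\frac{\lambda}{1-\lambda}\eta_1,\qquad v_4=\lambda\eta_2.$$

By the exchange rule, the loop is a chain with $W_{i+1}=\eta_i\eta_i^T/\delta_i$ and with the listed values of $Q$. It ends in an aligned state with the same $e$, with $\nu=b$ and $\kappa=\lambda/\theta$. Also $\|\eta_i\|\le2b\le2\|h_i\|/\theta$ and $(1,-2)\cdot h_i\ge\|h_i\|/\sqrt2$.

Perform one loop with $b=\varepsilon^2$ and $t=\varepsilon$. Then perform $\lceil\varepsilon^{-1/2}\rceil$ loops with $\nu=b=\varepsilon^2$ and $t=\theta b$. In these later loops, $\lambda=\lambda_*$, every step satisfies (4.5), and $Q\asymp\varepsilon^4$. In the first loop,

$$1/Q_1=O(\varepsilon^{-31}),\qquad Q_3\ge Q_2\asymp\varepsilon^{33},\qquad Q_4\asymp\varepsilon^4.$$

Lift the whole chain by Lemma 5. Then $\omega_1=1+O(\varepsilon)$ and $\omega_i\asymp\varepsilon^{-1}$ for all $i\ge2$, so every lifted step has length $O(\varepsilon)$. Since $v_i=O(\varepsilon^2)$, properties 2–4 follow from Lemma 5. Summing the inequality in property 4 gives the length bound in (4.3).

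**Case (b)**: $n=2$. Orient the horizontal axis along $e$. Take $v_i=(-1)^{i+1}\varepsilon$ for $1\le i\le2\lceil\varepsilon^{-1/2}\rceil$. Let $h_i=3\theta\varepsilon$ for even $i$ and $h_i=-\theta\varepsilon$ for odd $i$. Then $r_i<0$ and $|\eta_i|\le2|h_i|/\theta$, and (4.5) holds for $i\ge1$. Moreover $Q_{i+1}=\varepsilon^2h_i/\eta_i\asymp\varepsilon^2$, so $\omega_i=1+O(\varepsilon^{29})$.

In units of $\theta\varepsilon$, the base positions are $0,3,2,5,4,\dots$. The distance between any two is at least one fifth of the path length between them. Since $\omega_i=1+O(\varepsilon^{29})$, the lift satisfies (4.3). Properties 2 and 3 follow from Lemma 5. □

## 5 Applications to the sharpness of the thresholds

We now prove Theorem 2. It suffices to treat $n\in\{2,3\}$. For larger $n$, add $\frac12\|x'\|^2$ in the extra variables, start them at zero, and extend $B_0$ by an identity block. In both constructions, $\varepsilon_0>0$ is sufficiently small, and the implied constants are independent of $\varepsilon_0$ and of the stage.

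### 5.1 The orders $\log k$ and $k$

We alternate waiting phases with a cycle that contracts $v$ geometrically. Planar runs with such a contraction appear in [2, 4, 12].

Put $\varepsilon_m=\varepsilon_{m-1}^2$. Start at $x_0=(e_1/4,0)$, where $e_1$ is the first horizontal unit vector. The initial state is aligned, with $e=e_1$, $\nu=\varepsilon_0$, $\Lambda=G=1$, $p=0$, and with $\kappa=\kappa_*$ if $n=3$.

A *cycle* consists of four vertical steps in which $G$ takes the values $1\to3\to1\to3\to1$. By Lemma 6, they multiply $v$ by $\frac32,-\frac12,\frac32,-\frac12$. So their horizontal directions are $e_1,e_1,-e_1,-e_1$, and one cycle multiplies $\nu$ by $9/16$. Choose the lengths so that the $i$th vertical step of the whole run ends with first coordinate

$$a_i+\frac1{i+4},\qquad a_i=0,1,2,1\ \text{ for }\ i\equiv0,1,2,3\pmod4.$$

Stage $m\ge1$ repeats cycles until $\nu\le\varepsilon_m^{32}$ for the first time at the end of a cycle. It then applies Lemma 7 with $\varepsilon=\varepsilon_m$.

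Waiting phases are short, so each vertical step has the required direction and a horizontal length in $[\frac12,2]$. At the end of the cycles, $\nu\asymp\varepsilon_m^{32}$, and Lemma 6 gives $\Lambda\asymp1/\nu$, with $\kappa$ unchanged. During stage $m$ we have $v=O(\varepsilon_{m-1})=O(\varepsilon_m^{1/2})$. Summing a geometric series shows that $p$ moves by $O(\varepsilon_m^{1/2})$. Thus $\|p\|\le\frac12$ throughout, and Lemma 7 applies at every stage. Both the number of vertical steps and the total length of stage $m$ are $O(\log(1/\varepsilon_m))$.

**Boundedness.** The vectors $p$ converge to some $p_\infty$. Put $w=(-p_\infty,1)$. In stage $m$,

$$g_j=G_jw+O(\varepsilon_m^{1/2}),\qquad\delta_j+|w^Ts_j|=O(\varepsilon_m^{1/2}\|s_j\|),\tag{5.1}$$

where $G_j\in\{1,3\}$ is the current value of $G$. Summing over stage $m$ and all later stages gives

$$\sum_j(\delta_j+|w^Ts_j|)=O(\varepsilon_m^{1/4}).\tag{5.2}$$

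Hence $w^Tx_j$ is bounded. The first coordinate is bounded by construction. For $n=3$, the second coordinate changes only in waiting phases, whose lengths are summable. So the iterates are bounded.

**Interpolation.** Let cluster $i$ consist of the endpoint of the $i$th vertical step, together with the waiting phase that starts there, if any. Cluster 0 is $\{x_0\}$ and is assigned to stage 1. Within a cluster, (4.2) follows from Lemmas 4 and 7.

Take two points in clusters $i<i'$, with cluster $i$ in stage $m$. Since $i=O(\log(1/\varepsilon_m))$, their distance is at least

$$\frac1{(i+4)(i+5)}-O(\varepsilon_m^{1/2})\ge\frac c{\log^2(1/\varepsilon_m)}.$$

It is at least $\frac12$ if their values of $G$ differ. With (5.1), this proves the first inequality in (4.2). By (5.1), (5.2) and boundedness, the left side of the second inequality is $O(\varepsilon_m^{1/4})=O(\log^{-4}(1/\varepsilon_m))$, in either order of the two points. Hence (4.2) holds, and Lemma 4 gives an SWP run for $n=3$ and a WWP run for $n=2$.

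**Counting.** If iteration $k$ lies in stage $m\ge2$, then $N(k)=O(\log(1/\varepsilon_m))$ and $k\ge\varepsilon_{m-1}^{-1/2}=\varepsilon_m^{-1/4}$. Therefore $N(k)=O(\log k)$.

For SWP with $n=2$, omit the waiting phases. All steps then have $r=0$, the same interpolation argument applies, and $N(k)\le k$.

### 5.2 The order $\log\log k$

Let $n=3$ and $\varepsilon_{m+1}=\varepsilon_m^{41/40}$. Stage $m\ge0$ will start in an aligned state that satisfies, with $\varepsilon=\varepsilon_m$,

$$\varepsilon^2\le\nu\le\varepsilon^{1/2},\qquad\Lambda\ge\varepsilon^{-30},\qquad\kappa=\kappa_*.\tag{5.3}$$

Initially $e=e_1$, $G=1$ and $p=0$. Each of $e,G,p$ will change by $O(\varepsilon_m)$ in stage $m$, and $G$ will never decrease. So $\|e-e_1\|\le\frac1{10}$, $1\le G\le2$ and $\|p\|\le\frac12$ throughout. A stage begins with seven base steps, written in the basis $e,Je$.

**Five contractions.** Take $h=(\varepsilon^{1/2},0)$ each time, and reduce $\nu$ successively to

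$$\varepsilon^{15},\quad\varepsilon^{22},\quad\varepsilon^{25},\quad\varepsilon^{27},\quad\varepsilon^{28}.$$

Each step from $v=-\nu e$ to $v=-\nu'e$ leaves $W$ unchanged and has

$$r=\nu'/\nu\le\varepsilon,\qquad\|\eta\|\le\|h\|,\qquad Q=\frac{\varepsilon^{1/2}\nu'^2}{\nu-\nu'}\ge\varepsilon^{30}.$$

**One overshoot.** Take $h=(\varepsilon,0)$ and $\eta=(\varepsilon^{19},\varepsilon)$. Then $\sigma=\varepsilon^{20}$ and $r=1-\varepsilon^{-9}$. This is the only step of the stage that SWP would forbid. The new gradient is $v'=(\varepsilon^{19}-\varepsilon^{28},\varepsilon)$, and

$$M=\begin{pmatrix}\varepsilon^{18}&1\\1&\kappa_*+\varepsilon^{-18}\end{pmatrix},\qquad d':=-M^{-1}v'=\Big(\frac{\varepsilon^{-8}}{\kappa_*}-\varepsilon+\varepsilon^{10},\ -\frac{\varepsilon^{10}}{\kappa_*}\Big),$$

$$\det M=\kappa_*\varepsilon^{18},\qquad Q=\varepsilon^{20}\big((1-\varepsilon^9)^2+1/\kappa_*\big).$$

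Thus $e':=d'/\|d'\|=(1,0)+O(\varepsilon^{18})$, and $-v'^Te'=Q/\|d'\|\asymp\varepsilon^{28}$. The new base matrix has the form $\kappa'(Je')(Je')^T$. Taking determinants in $M=\kappa'(Je')(Je')^T+v'v'^T/Q$ gives

$$\kappa'=\det M\cdot\|d'\|^2/Q\asymp\varepsilon^{-18}.$$

**One realignment.** Take $h=\varepsilon e'$ and the new gradient $v''=-\varepsilon^{33}f$, where $f=(\cos\psi,\sin\psi)$ and $|\psi|\le\varepsilon$. Uniformly in $\psi$,

$$r=O(\varepsilon^5),\qquad\sigma\asymp\varepsilon^{29},\qquad\eta=(0,-\varepsilon)+O(\varepsilon^{19}).$$

Now $M=\kappa'(Je')(Je')^T+\eta\eta^T/\sigma$, and both $Je'$ and $\eta$ make an angle $O(\varepsilon^{18})$ with the second axis. So both terms of $(Jf)^TMf$ are positive at $\psi=\varepsilon$ and negative at $\psi=-\varepsilon$. By continuity, we can choose $\psi$ with $(Jf)^TMf=0$.

Then $f$ and $Jf$ are eigenvectors of $M$, and

$$(Jf)^TMJf\asymp\varepsilon^{-27},\qquad\det M=\kappa'(\eta^Te')^2/\sigma=\kappa'\sigma/\varepsilon^2\asymp\varepsilon^9.$$

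The eigenvalue for $f$ is therefore $\asymp\varepsilon^{36}$, and $Q\asymp\varepsilon^{66-36}=\varepsilon^{30}$. The new base is aligned, with $e=f$, $\nu=\varepsilon^{33}$ and $\kappa\asymp\varepsilon^{-27}$.

**Completion of the stage.** Lift these seven steps by Lemma 5. Each has $1/Q=O(\varepsilon^{-30})$, so (5.3) gives $\omega_i=O(1)$. The lifted chain ends in an aligned state with $\nu\asymp\varepsilon^{33}$, and $p$ has moved by $O(\varepsilon)$.

Next take a vertical step with $h=\varepsilon f$ and $G'=G+\varepsilon$. It has $\|y\|=O(\varepsilon)=O(\|s\|)$ and moves $p$ by $O(\varepsilon^{32})$. By Lemma 6, it produces an aligned state with

$$\nu\asymp\varepsilon^{32},\qquad\Lambda\asymp\varepsilon^{-32},\qquad\kappa\asymp\varepsilon^{-27}.$$

Finally apply Lemma 7. The stage ends with $\nu\asymp\varepsilon$, $\Lambda\asymp\varepsilon^{-31}$ and $\kappa=\kappa_*$. Since $30\cdot\frac{41}{40}<31$, condition (5.3) holds for $\varepsilon_{m+1}$. That condition contains no implied constants, so the constants do not accumulate from stage to stage.

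**Interpolation and counting.** All steps satisfy $r\le\zeta_2$ and $\|y\|\le C\|s\|$. The total length is $O(\sum_m\varepsilon_m^{1/2})$, so the iterates are bounded.

Return to the fixed coordinates. The horizontal part $h$ of every step satisfies $(1,-2)\cdot h\ge\|h\|/3$. In waiting phases, this follows from property 4 of Lemma 7, because $1/\sqrt2-\sqrt5/10>1/3$. The other steps have directions within $O(\varepsilon)$ of $e$. Summing this inequality gives (4.3) for every pair of iterates, and Lemma 4 yields a WWP run.

Each stage has at most $7+1+4=12$ steps outside $SD$. If iteration $k$ lies in stage $m\ge1$, then

$$N(k)\le12(m+1),\qquad\log k\ge\tfrac12\Big(\frac{41}{40}\Big)^{m-1}\log\frac1{\varepsilon_0}.$$

Hence $N(k)=O(\log\log k)$. In all the constructions $\|g_j\|\ge G_j\ge1$, so Theorem 2 is proved. □

## 6 Conclusions and future works

For functions with a Lipschitz gradient and a bounded level set, we have determined, up to constant factors, how often a failing BFGS run must violate the test (2.1). (i) Under WWP, $o(\log\log k)$ violations are harmless in every dimension, and under SWP so are $o(\log k)$. (ii) Both orders are sharp for $n\ge3$, while the sharp orders for $n=2$ are $\log k$ and $k$. (iii) Except under SWP in the plane, the set $SD$ can have density one in a failing run. A small share of violations alone therefore does not justify removing the safeguard.

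Three questions remain open. (i) Our examples are only shown to be $C^{1,1}$, and the thresholds may be larger for $C^2$ functions. (ii) Their initial matrices and step sizes are part of the construction. We do not know the thresholds for $B_0=I$ with a fixed line search procedure. (iii) Under WWP, the cautious test of [7] accepts steps that (2.1) rejects, and its threshold may be smaller.
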